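# Identifying Data-Dependent Plans When No Unconditional Plan Is Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic plans are regarded as harder to identify than unconditional ones. We show that this order can be reversed when the plan is chosen after the observed distribution is known. In some causal diagrams there is an open set of models on which a randomized dynamic plan has an identified value and no unconditional plan does. For finite models with a binary outcome and a planner who remembers past observations, we give a polynomial-time criterion for when an identified plan exists. If it holds, such a plan exists on an open set of models, whatever the state spaces. If it fails and the state spaces are large in an explicit sense, almost every model has no identified plan at all.

## 1 Introduction

This paper asks when nonexperimental data and a causal diagram allow us to design at least one sequential plan whose consequences are known exactly.

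Consider a patient who receives a treatment $X_1$, shows a response $Z$, and receives a second treatment $X_2$, after which survival $Y$ is recorded. Suppose that a hidden variable confounds $X_1$ and $Z$, while the dependence of $Y$ on $Z$ and $X_2$ can be learned from data. The distribution of $Z$ under intervention is then unknown, and so is the survival rate under a fixed pair of treatments. The doctor may nevertheless be able to randomize $X_2$, with probabilities depending on $Z$, so that the chance of survival is the same for every response. The unknown distribution then drops out.

Tian (2008) reduced the identification of a dynamic plan to that of a causal effect. He concluded in his Section 5.1 that unconditional plans are easier: whenever the reduction succeeds for a dynamic plan, the unconditional plans are identifiable too. The reduction has since been proved complete [Shpitser and Sherman, 2018, Correa and Bareinboim, 2019]. These results specify the plans first and ask for a formula valid at every observed distribution. They do not cover our doctor, whose plan is computed from that distribution, as are optimal regimes [Murphy, 2003] and incremental interventions [Kennedy, 2019].

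We determine how much is gained by choosing the plan second. We work with finite state spaces and a binary outcome, and define from the diagram a set $E$ of *exposed* variables.

- If the causal effect $Q[E]$ is identifiable and the planner remembers past observations, then an identified plan exists on an open set of models, for all state spaces (Theorem 1).
- If $Q[E]$ is not identifiable and the state spaces are large, then almost every model has no identified plan (Theorem 2).

The second statement is the main technical result. A completeness proof normally exhibits one pair of models that the data cannot tell apart. Here we need such a pair for almost every model and for each of a continuum of plans, including the plans tuned to that model.

Section 2 reviews earlier results and Section 3 states the problem. Section 4 proves the criterion. Section 5 compares dynamic with unconditional plans and shows that the assumptions on size and memory cannot be dropped. Section 6 concludes.

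## 2 Previous Work and Notation

Let $G$ be a DAG over observed variables $V=\{V_1,\dots,V_n\}$, listed in temporal order, and hidden variables $U$, which are roots. Each variable $W$ takes values $0,\dots,|W|-1$, where $|W|\ge2$. We identify $V_j$ with its index $j$, and write $Pa_j$ and $U^j$ for its observed and hidden parents. A *model* $\theta$ consists of tables $\theta_j(v_j|pa_j,u^j)$ and a product distribution $\theta(u)$. For $B\subseteq V$, put

$$Q[B]=\sum_u\theta(u)\prod_{j\in B}\theta_j(v_j|pa_j,u^j).\tag{1}$$

This is the causal effect on $B$ of all other observed variables. The observed distribution is $P_\theta=Q[V]$. A quantity is *identifiable* if, for all state spaces, it is determined by the observed distribution whenever that distribution is positive.

Join two observed variables when they share a hidden parent. A set is *connected* if it induces a connected subgraph of this relation. The *c-components* of $B$ are its maximal connected subsets. A *sink* of $B$ is a member with no child in $B$. We use the following results [Tian and Pearl, 2003; see Tian, 2004, Section 3].

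- **(F1)** $Q[B]$ is the product of $Q[T]$ over the c-components $T$ of $B$, and it is identifiable if and only if each $Q[T]$ is. If $s$ is a sink of $B$, then $\sum_{v_s}Q[B]=Q[B\setminus\{s\}]$.
- **(F2)** If $T$ is connected and $Q[T]$ is not identifiable, then there is a connected set $H\supsetneq T$ such that every member of $H\setminus T$ has a directed path to $T$ within $H$.

Identifiability of $Q[B]$ can be decided in polynomial time [Shpitser and Pearl, 2006, Huang and Valtorta, 2006].

Theorem 1 of [Tian, 2008] identifies a plan from $Q[\{Y\}\cup Z_D]$, where $Z_D$ consists of the covariates that are ancestors of $Y$ under the plan. Shpitser and Sherman (2018) proved this condition necessary when the decision rules are unrestricted. Correa and Bareinboim (2019, 2020) gave completeness results for stochastic interventions. Chen and Darwiche (2025) showed that, without further assumptions, restricting an atomic intervention and its outcome to particular values gains nothing. When identification fails, the usual recourse is to bound the value of the plan [Manski, 1990, Alvarez and Ferrando, 2026].

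Pearl (2000, Section 4.2) proposed evaluating plans through conditional effects $P_x(y|c)$. Dawid and Didelez (2008, Section 6) pointed out that these do not suffice, because $P_x(c)$ may be unidentifiable. We will see that conditional effects alone decide our question.

Our plans resemble the equalizer strategies of game theory, which make a payoff independent of the opponent's play [Boerlijst et al., 1997, Press and Dyson, 2012]. The cancellation in Theorem 1 is that of [Tian, 2004]. The perturbations in Section 4.2 draw on the parity models of Shpitser and Pearl (2006) and on the analysis by Evans (2018) of hidden-variable models near the uniform distribution.

## 3 Problem Formulation

Partition $V$ into actions $X=\{X_1,X_2,\dots\}$, covariates $Z$, and a binary outcome $Y=V_n$. Let $S=V\setminus X$. Each action $X_k$ may read a given set $I_k$ of earlier observed variables. A *plan* $\sigma$ consists of one rule $\pi_k(x_k|i_k)$ for each action. It is *deterministic* if all its probabilities are 0 or 1, and *unconditional* if it sets every action to a constant. Its *value* is

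$$P(Y=1;\sigma)=\sum_v y\,\rho_\sigma\,Q[S],\qquad\text{where }\rho_\sigma=\prod_k\pi_k(x_k|i_k).\tag{2}$$

**Definition 1** [*Identification at a distribution*] *A plan is identified at $P$ if it has the same value in all models of $G$, with any finite hidden state spaces, whose observed distribution is $P$.*

For given state spaces, let $\Theta$ be the set of models whose table entries are all positive. As coordinates we use the entries in which a variable takes a value other than its last. This makes $\Theta$ an open subset of a Euclidean space, and "null" and "almost every" refer to Lebesgue measure. We study

$$\Theta_{\rm id}=\{\theta\in\Theta:\text{ some plan is identified at }P_\theta\}.$$

Let $A$ consist of $Y$ and the variables that have a directed path to $Y$ within $S$. By (F1), $P_x(y)$ is a marginal of $Q[A]$. Hence $\Theta_{\rm id}=\Theta$ when $Q[A]$ is identifiable.

If no action has a child in $A$, every plan has value $P(Y=1)$. We exclude this case and let $X_K$ be the last action with a child in $A$. Later actions cannot affect $Y$ under any plan, so we take $I_k=\emptyset$ for $k>K$.

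Let $R=Z\cap\bigcup_kI_k$ be the set of *read* covariates. All of them precede $X_K$. The other covariates and the hidden variables are called *unread*. Let $N$ be the number of joint values of $X\cup R$, so that $\rho_\sigma\in\mathbb R^N$.

**Definition 2** [*Exposed variables*] *The family of $V_j$ is $\{V_j\}\cup Pa_j\cup U^j$. Two members of $A$ are linked if their families share an unread variable. The set $E$ consists of $Y$ and the members of $A$ joined to $Y$ by a chain of links.*

Sharing a hidden parent is a link, so $E$ is a union of c-components of $A$. We also have $E\subseteq A\subseteq\{Y\}\cup Z_D$. Reading more covariates can only enlarge Tian's set $Z_D$, whereas it can only shrink $E$.

## 4 Existence of Identified Plans

### 4.1 Equalizing plans

The construction needs one assumption, which holds whenever the planner remembers earlier observations.

**Assumption 1** *The action $X_K$ may read every read covariate, that is, $R\subseteq I_K$.*

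**Proposition 1** *Under Assumption 1, suppose that $P_x(y|c)$ is identifiable for some $C\subseteq R$. Let $\mu(c,x_K)=P_x(Y=1|c)$, with all actions other than $X_K$ set to 0. For $\theta\in\Theta$, every $\tau$ satisfying*

$$\max_c\min_{x_K}\mu(c,x_K)\le\tau\le\min_c\max_{x_K}\mu(c,x_K)\tag{3}$$

*is the value of a plan identified at $P_\theta$. For all state spaces and all $0<\delta<1/2$, the interval (3) contains $[\delta,1-\delta]$ on a nonempty open subset of $\Theta$.*

*Proof:* Set the other actions to 0. For each $c$, let $\pi_K(\cdot|c)$ mix a minimizer and a maximizer of $\mu(c,\cdot)$ so that $\sum_{x_K}\pi_K(x_K|c)\mu(c,x_K)=\tau$. Every model with observed distribution $P_\theta$ has the same $\mu$. Since $C$ precedes $X_K$, the distribution $P_x(c)$ does not depend on $x_K$. The value in any such model is therefore

$$\sum_cP_x(c)\sum_{x_K}\pi_K(x_K|c)\mu(c,x_K)=\tau.$$

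For the second claim, take a directed path from $X_K$ to $Y$ whose later vertices lie in $A$. None of them is in $C$. Let each of them ignore its other parents and take the value $1[\text{predecessor}=1]$ with probability $1-\eta$. Spread the remaining probability evenly, and make all other tables uniform. Then $\mu(c,0)\le n\eta$ and $\mu(c,1)\ge1-n\eta$. Choose $0<\eta<\delta/n$ and use the continuity of $\mu$ on $\Theta$. □

**Theorem 1** *Under Assumption 1, if $Q[E]$ is identifiable, then so is $P_x(y|c)$ for $C=R\cap A$. Consequently $\Theta_{\rm id}$ has nonempty interior for all state spaces.*

*Proof:* By (F1),

$$P_x(y,c)=\sum_{A\setminus(C\cup\{Y\})}Q[E]\,Q[A\setminus E].$$

The summation variables are unread. None of them occurs in both factors, since it would link $E$ to $A\setminus E$. The sum therefore splits into a product of two sums. The second does not involve $y$ and cancels on conditioning, which gives

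$$P_x(y|c)=\frac{\sum_{E\setminus(C\cup\{Y\})}Q[E]}{\sum_{E\setminus C}Q[E]}.\tag{4}$$

Now apply Proposition 1. □

We illustrate with the problem of the introduction. Its diagram is

$$X_1\leftarrow U\to Z,\qquad X_1\to Z\to Y\leftarrow X_2,\tag{5}$$

and $X_2$ reads $Z$. Here $A=\{Z,Y\}$ and $Q[A]$ is not identifiable. However $E=\{Y\}$, and $\mu(z,x_2)=P(Y=1|z,x_2)$.

The distributions of $Z$ under $do(x_1)$ that are compatible with the data are $P(x_1,z)+(1-P(x_1))q(z)$, where the distribution $q$ is arbitrary [Manski, 1990]. Put $h(z)=\sum_{x_2}\pi_2(x_2|z)\mu(z,x_2)$. The possible values of a plan that sets $X_1=x_1$ then fill an interval of length

$$(1-P(x_1))\,(\max_zh(z)-\min_zh(z)).$$

Suppose that $X_1$ is a fair bit and that $\mu$ is as follows.

| | $z=0$ | $z=1$ | $z=2$ |
|---|---|---|---|
| $x_2=0$ | 0.9 | 0.1 | 0.7 |
| $x_2=1$ | 0.1 | 0.9 | 0.2 |

Every unconditional plan has an interval of length $0.4$. The rule that chooses $x_2=1$ with probabilities $1/4$, $3/4$ and $0$ for $z=0,1,2$ has value exactly $0.7$.

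This behavior is typical in (5) when there are many treatment options. Draw the entries of $\mu$ independently and uniformly from $(0,1)$. Almost surely no unconditional plan is identified. Yet by a union bound, with probability at least $1-2|Z|(1-\delta)^{|X_2|}$, every number in $[\delta,1-\delta]$ is the value of an identified plan.

### 4.2 Perturbations that the data cannot detect

We turn to the lower bound. Sections 4.2 and 4.3 use Assumption 1 only in Corollary 1.

A *contrast* for $V_j$ is a function $a_j(v_j,pa_j,u^j)$ with $\sum_{v_j}a_j=0$. A *plain* contrast is one without the argument $u^j$. For $D\subseteq V$, let $M_D$ be the space of functions of $D$ and its observed parents that sum to zero over each sink of $D$. A product of plain contrasts, one for each member of $D$, belongs to $M_D$, because a sink occurs only in its own factor.

**Lemma 1** *Let $\theta\in\Theta$. Let $\mathcal D$ be a family of connected sets with a common member, and let $g_D\in M_D$ for $D\in\mathcal D$. For all small $\epsilon>0$ there is a model of $G$ with positive tables whose causal effects are*

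$$Q'[B]=Q[B]+\epsilon\Delta[B],\qquad\Delta[B]=\sum_{D\in\mathcal D,\ D\subseteq B}g_D\,Q[B\setminus D],\tag{6}$$

*for all $B\subseteq V$.*

*Proof:* We first show that products of plain contrasts span $M_D$. This space is spanned by the functions

$$\prod_{s\text{ a sink of }D}\big(1[v_s=v_s^*]-1[v_s=v_s']\big)\prod_{j\in D}1[pa_j=pa_j^*],\tag{7}$$

where $v^*$ and $v'$ are configurations that differ in every coordinate. Put $b_j=(1[v_j=v_j^*]-1[v_j=v_j'])\,1[pa_j=pa_j^*]$. If $j$ is not a sink of $D$, the factor of one of its children forces $v_j=v_j^*$. Hence $\prod_{j\in D}b_j$ equals (7).

Write each $g_D$ as a finite sum of such products. Index all the products, over all $D$, as $\prod_{j\in D_p}b_j^p$. For each $p$, choose a spanning tree of the connected set $D_p$. For each edge of this tree, append a new independent uniform sign $\pm1$ to a hidden parent shared by its endpoints. Let $s_j^p$ be the product of the signs on the edges at $j$, an empty product being 1. Define

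$$\theta_j'=\theta_j+\sum_{p:\ j\in D_p}\epsilon^{1/|D_p|}\,s_j^p\,b_j^p,$$

where $|D_p|$ is the number of variables in $D_p$. For small $\epsilon$ these are positive probability tables.

Expand $\prod_{j\in B}\theta_j'$ and average over the signs. In a surviving term, the set of factors that use a given $p$ is empty or equal to $D_p$. Otherwise some tree edge would have exactly one endpoint in that set, and its sign would average to zero. The sets $D_p$ have a common member, so at most one $p$ is used. The surviving terms are those of (6). □

**Lemma 2** *Let $T$ be a c-component of $A$ with $Q[T]$ not identifiable. Let $\theta\in\Theta$, and let $a_j$, $j\in T$, be plain contrasts. For all small $\epsilon>0$ there is a model with observed distribution $P_\theta$ and*

$$Q'[S]=Q[S]+\epsilon\,Q[S\setminus T]\prod_{j\in T}a_j.\tag{8}$$

*Proof:* Take $H$ from (F2). It contains an action. Otherwise it would be a connected subset of $A$ strictly larger than $T$.

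Let $\mathcal D$ consist of $T$ and all connected sets that contain $H$. Put $g_T=\prod_{j\in T}a_j$. For the other sets, in order of size, put

$$g_D=-\sum_{D'\in\mathcal D,\ D'\subsetneq D}g_{D'}\,Q[D\setminus D'].\tag{9}$$

Thus $\Delta[D]=0$ for every connected $D\supseteq H$. For an arbitrary $B\supseteq H$, let $B_0$ be its c-component containing $H$. Every member of $\mathcal D$ inside $B$ lies in $B_0$, so (F1) gives

$$\Delta[B]=\Delta[B_0]\,Q[B\setminus B_0]=0\qquad\text{for all }B\supseteq H.\tag{10}$$

We check by induction that $g_D\in M_D$. The right side of (9) involves only $D$ and its observed parents. Sum it over a sink $s$ of $D$. A term with $s\in D'$ vanishes, because $s$ is a sink of $D'$ and does not occur in $Q[D\setminus D']$. If $s\in T$, there are no other terms. If $s\notin T$, then $s\notin H$, since every member of $H\setminus T$ has a child in $H$. By (F1) the other terms then add up to $-\Delta[D\setminus\{s\}]$, which is zero by (10).

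Apply Lemma 1. Eq. (10) gives $Q'[V]=Q[V]$. The only member of $\mathcal D$ contained in $S$ is $T$, which gives (8). □

Fix such a set $T$. For $T\subseteq J\subseteq A$, a *$J$-tuple* $a=(a_j)_{j\in J}$ consists of contrasts that are plain for $j\in T$. Define $\psi_J(a)\in\mathbb R^N$ by

$$\psi_J(a)(x,r)=\sum_{u,\ z\setminus r,\ y}y\,\theta(u)\prod_{j\in J}a_j\prod_{j\in S\setminus J}\theta_j.\tag{11}$$

Let $\Psi_J$ be the span of these vectors. It depends on $\theta$ but not on any plan. The perturbation (8) changes the value of $\sigma$ by $\epsilon\langle\rho_\sigma,\psi_T(a)\rangle$. Therefore

$$\sigma\text{ is identified at }P_\theta\quad\Longrightarrow\quad\rho_\sigma\perp\Psi_T.\tag{12}$$

### 4.3 The lower bound

**Definition 3** [*Large state spaces*] *The state spaces are large if every unread variable has at least $N+2$ values, and every $W\in R$ has more values than there are joint values of the members of $X\cup R$ that precede $W$.*

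Large state spaces exist for any sizes of the actions. Choose the sizes of the read covariates in temporal order, and then those of the unread variables.

We show first that the orthogonality in (12) spreads along links until it reaches $Y$. We then work backward in time to a contradiction. Both steps use the following observation.

**Lemma 3** *Let $\kappa:\mathbb R^p\to\mathbb R^m$ be a polynomial map. For almost all $(\xi_0,\dots,\xi_m)$, the span of the vectors $\kappa(\xi_w)-\kappa(\xi_0)$ contains every difference $\kappa(\xi)-\kappa(\xi')$. If $\kappa$ is linear, then the images of almost every $m$-tuple of points span its range.*

*Proof:* In each case the space to be spanned has some dimension $d\le m$, and some choice of points spans it. A suitable $d\times d$ minor is then a nonzero polynomial in the points. □

Below, the points are disjoint blocks of coordinates of $\theta$, and $\kappa$ depends polynomially on the other coordinates. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem shows that it is null in $\Theta$.

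**Lemma 4** *Let the state spaces be large and let $T\subseteq J\subseteq A$. If $i\in J$ is linked to $j\in A\setminus J$, then $\Psi_{J\cup\{j\}}\subseteq\Psi_J$ for almost every $\theta$.*

*Proof:* Let $W$ be an unread variable in both families. If $W$ is hidden, then $i\notin T$, because $T$ is a c-component of $A$ and $j\notin T$. So $W$ is an argument of $a_i$ in every case.

The *slice* of a function at $w$ is its restriction to $W=w$. Let $\xi_w$ list the slices at $w$ of the tables in (11) that have $W$ as an argument. We represent a slice of a child's table by its free coordinates, and regard a slice of the table of $W$ itself as an unconstrained vector. Since $|W|\ge N+2$, none of $0,\dots,N$ is the last value of $W$. Hence $\xi_0,\dots,\xi_N$ are disjoint blocks of coordinates of $\theta$.

The part of (11) with $W=w$ has the form $\kappa(\xi_w;\alpha)$. Here $\alpha_l$ is the slice of $a_l$ at $w$ if $W$ is an argument of $a_l$, and $\alpha_l=a_l$ otherwise. The map $\kappa$ is the same for every $w$. It is polynomial in $\xi_w$ and multilinear in $\alpha$, and its coefficients depend only on tables that do not involve $W$.

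Given any such $\alpha$ and $1\le w\le N$, build a $J$-tuple as follows.

- Give $a_i$ the slice $\alpha_i$ at $w$, the slice $-\alpha_i$ at 0, and zero elsewhere.
- Give every other $a_l$ with argument $W$ the slice $\alpha_l$ at both $w$ and 0, the slice $-2\alpha_l$ at the last value, and zero elsewhere.
- Put $a_l=\alpha_l$ for the remaining $l$.

These are contrasts. For a child of $W$, each slice sums to zero over the child's values. For $W$ itself, the slices add up to zero. Only the values $w$ and 0 contribute to (11), so

$$\kappa(\xi_w;\alpha)-\kappa(\xi_0;\alpha)=\psi_J(a)\in\Psi_J.$$

Choose a basis of the space in which each $\alpha_l$ ranges, and apply Lemma 3 to the finitely many $\alpha$ made of basis vectors. By multilinearity, for almost every $\theta$,

$$\kappa(\xi;\alpha)-\kappa(\xi';\alpha)\in\Psi_J\qquad\text{for all }\xi,\xi',\alpha.\tag{13}$$

Now take a $(J\cup\{j\})$-tuple $a$ and any value $w$, including the last. Obtain $\xi_w^+$ from $\xi_w$ by adding the slice of $a_j$ to that of $\theta_j$. If $j$ is a child of $W$, this preserves normalization. If $j=W$, the slice is unconstrained. So $\xi_w^+$ is in the domain of $\kappa$. The part of $\psi_{J\cup\{j\}}(a)$ with $W=w$ is $\kappa(\xi_w^+;\alpha)-\kappa(\xi_w;\alpha)$, where $\alpha$ comes from the other contrasts at $w$. It lies in $\Psi_J$ by (13). Summing over $w$ completes the proof. □

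**Lemma 5** *Let the state spaces be large, $T\subseteq J\subseteq A$ and $Y\in J$. For almost every $\theta$, no plan satisfies $\rho_\sigma\perp\Psi_J$.*

*Proof:* For $0\le t<n$, let $B_t$ consist of the members of $A$ among $V_1,\dots,V_t$ that have a child in $A$ with index greater than $t$. For a plan $\sigma$, a $J$-tuple $a$ and a function $\phi$ of $B_t$, put

$$\Lambda_t(a,\phi)=\sum_{u,v_1,\dots,v_t}\phi\,\theta(u)\prod_{s\le t}f_s.$$

Here $f_s$ is the plan's rule if $V_s$ is an action, $a_s$ if $s\in J$, and $\theta_s$ otherwise.

Suppose that $\rho_\sigma\perp\Psi_J$. We show by downward induction that $\Lambda_t(a,\phi)=0$ for all $a$ and $\phi$, provided that $\theta$ avoids a null set that does not depend on $\sigma$. This contradicts $\Lambda_0(a,1)=1$.

The set $B_{n-1}$ consists of parents of $Y$, so $a_n=(2y-1)\phi$ is a plain contrast. With this choice, $\Lambda_{n-1}(a,\phi)=\langle\rho_\sigma,\psi_J(a)\rangle=0$.

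Assume that $\Lambda_t$ vanishes. If $t\notin A$, then $B_{t-1}=B_t$ and $f_t$ sums to 1, so $\Lambda_{t-1}=\Lambda_t$. If $t\in A$, then

$$t\in B_t,\qquad B_{t-1}=(B_t\setminus\{t\})\cup(Pa_t\cap A).$$

By linearity it suffices to treat $\phi=\phi_1\phi_2$, where $\phi_1$ is a function of $B_t\setminus\{t\}$ and $\phi_2$ is a function of $Pa_t\cap A$. There are two cases.

*Case $t\in J$.* Take $a_t=(1[v_t=0]-1[v_t=1])\phi_2$. Then $\Lambda_{t-1}(a,\phi_1\phi_2)=\Lambda_t(a,\phi_1\,1[v_t=0])=0$.

*Case $t\notin J$.* Let $O$ be the set of members of $X\cup R$ that precede $V_t$, and let $m$ be its number of joint values. The product of the rules that precede $V_t$ is a vector $\rho^t\in\mathbb R^m$. For a function $\beta(pa_t,u^t)$, define

$$\ell(\beta)=\sum_{u,\ \{V_1,\dots,V_{t-1}\}\setminus O}\beta\,\phi_1\,\theta(u)\prod_{s<t,\ s\in S}f_s\ \in\mathbb R^m.$$

The linear map $\ell$ depends on neither $\theta_t$ nor the plan. For every $w$,

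$$\langle\rho^t,\ell(\theta_t(w|\cdot))\rangle=\Lambda_t(a,\phi_1\,1[v_t=w])=0.$$

By Definition 3, $|V_t|>m$, whether or not $V_t$ is read. So $\theta_t(0|\cdot),\dots,\theta_t(m-1|\cdot)$ are disjoint blocks of coordinates. By Lemma 3 their images span the range of $\ell$ for almost every $\theta$, and then

$$\Lambda_{t-1}(a,\phi_1\phi_2)=\langle\rho^t,\ell(\phi_2)\rangle=0.$$

By multilinearity we need this only for $\phi_1$ and contrasts drawn from fixed finite bases. Thus only finitely many null sets are excluded, and none depends on the plan. □

**Theorem 2** *If $Q[E]$ is not identifiable and the state spaces are large, then $\Theta_{\rm id}$ is a null set.*

*Proof:* By (F1), some c-component $T$ of $A$ lies in $E$ and has $Q[T]$ not identifiable. Links connect all of $E$, so we can enlarge $T$ to $E$ by adding one linked variable at a time. Lemma 4 gives $\Psi_E\subseteq\Psi_T$ for almost every $\theta$. By (12), an identified plan would then satisfy $\rho_\sigma\perp\Psi_E$. Lemma 5 excludes this for almost every $\theta$. □

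**Corollary 1** *Under Assumption 1 the following are equivalent, and can be tested in time polynomial in the size of the diagram.*

1. *For all state spaces, $\Theta_{\rm id}$ has nonempty interior.*
2. *For all state spaces, $\Theta_{\rm id}$ is not null.*
3. *$Q[E]$ is identifiable.*
4. *$P_x(y|c)$ is identifiable for some $C\subseteq R$.*

*Proof:* Clearly 1 implies 2. Theorem 2 shows that 2 implies 3, Theorem 1 that 3 implies 4, and Proposition 1 that 4 implies 1. The set $E$ is found by graph search, after which a standard identification algorithm decides 3. □

## 5 Discussion

### 5.1 Are unconditional plans easier?

Example (5) shows that they are not, once the plan may depend on the observed distribution. Tian's comparison does survive if we require an identified plan for almost every model, or if we forbid randomization.

**Theorem 3** *Suppose that $Q[A]$ is not identifiable. For all state spaces, $\Theta\setminus\Theta_{\rm id}$ has nonempty interior. Moreover, outside the zero set of a nonzero polynomial in $\theta$, no deterministic plan is identified at $P_\theta$.*

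*Proof:* Take a c-component $T$ of $A$ with $Q[T]$ not identifiable. For each $i\in A\setminus\{Y\}$, choose a child $\nu(i)\in A$. Put $\chi(v)=1[v=1]-1[v=0]$ and

$$a_j=\chi(v_j)\prod_{i:\ \nu(i)=j}\chi(v_i)\qquad(j\in A).$$

Let $\theta_j^*=1/|V_j|+\epsilon a_j$ for $j\in A\setminus T$, and make all other tables uniform. The factors for $A$ now involve only variables in $A$, so the rules and the other tables sum out. At $\theta^*$, for every plan,

$$\langle\rho_\sigma,\psi_T(a)\rangle=\sum_{v_A}y\prod_{j\in T}a_j\prod_{j\in A\setminus T}\big(1/|V_j|+\epsilon a_j\big).$$

This is a polynomial in $\epsilon$ with leading coefficient $\sum_{v_A}y\,\chi(y)\prod_{i\in A\setminus\{Y\}}\chi(v_i)^2>0$. Fix a small $\epsilon>0$ at which it is nonzero. The set of plans is compact, so the left side is nonzero for all plans throughout a neighborhood of $\theta^*$. By (12), that neighborhood misses $\Theta_{\rm id}$.

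For each fixed plan, the left side is a nonzero polynomial in $\theta$. Multiply these polynomials over the finitely many deterministic plans to obtain the second claim. □

Under Assumption 1, problems therefore fall into three classes.

| Identifiable effects | Models with an identified plan |
|---|---|
| $Q[A]$ | All of $\Theta$. |
| $Q[E]$ but not $Q[A]$ | Both $\Theta_{\rm id}$ and its complement have interior, for all state spaces. |
| Neither | A null set, for large state spaces. |

In the middle class, randomization is needed for almost every model, by Theorem 3. For large state spaces feedback is needed too, since taking $R=\emptyset$ gives $E=A$ and Theorem 2 applies.

An equalizing plan gives a known outcome rate, but not necessarily a high one. In Proposition 1, the rule that always maximizes $\mu(c,\cdot)$ performs at least as well, although its value may be unknown.

### 5.2 Small state spaces

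The bound $N+2$ in Definition 3 cannot be lowered to $N/4$. Consider

$$X_1\leftarrow U\to M,\qquad X_1\to M\to Y,\qquad L\to Y\leftarrow X_2,$$

where $L$ comes first, both actions are binary, and the only reading is that of $L$ by $X_2$. Then $N=4|L|$ and $E=\{M,Y\}$, so $Q[E]$ is not identifiable. Write $p(l)=P(l)$ and $\mu(l,m,x_2)=P(Y=1|l,m,x_2)$. Both are identifiable. A plan has identified value $1/2$ if

$$\sum_{l,x_2}p(l)\,\pi_2(x_2|l)\,\mu(l,m,x_2)=\tfrac12\qquad\text{for every }m.\tag{14}$$

Suppose that $|M|\le|L|$, and fix $\pi_2(1|l)=1/2$ for $l\ge|M|$. Then (14) is a square linear system in the remaining probabilities. For uniform $p$ and $\mu=\frac12+\frac14(2x_2-1)1[l=m]$, it reduces to $\pi_2(1|m)=1/2$ for every $m$. It is thus nonsingular with an interior solution, and it stays so for nearby $p$ and $\mu$. Hence $\Theta_{\rm id}$ has interior when $|M|=N/4$, however many values $U$ has.

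### 5.3 Planners who forget

Theorem 1 can fail without Assumption 1. Let $U$ be a parent of $X_1$, $L$ and $M$. Let $X_1$ be a parent of $L$ and $M$, and let $Y$ have parents $L,M,X_2,X_3$. Suppose that $X_2$ reads only $L$ and $X_3$ reads only $M$. Then $E=\{Y\}$ and $Q[E]$ is identifiable.

Apply the analysis of (5) to the pair $(L,M)$. A plan is identified only if

$$\sum_{x_2,x_3}\pi_2(x_2|l)\,\pi_3(x_3|m)\,P(Y=1|l,m,x_2,x_3)$$

is constant in $(l,m)$. Take binary actions and ternary $L$ and $M$. For fixed rules, constancy imposes eight independent linear conditions on the table of $Y$. The two rules have only six parameters, so $\Theta_{\rm id}$ is null.

Nor can we obtain a complete criterion by testing the actions one at a time. Consider

$$X_1\leftarrow U\to Z,\qquad X_1\to Z,\qquad Z\to L'\to L\to Y,\qquad Z\to M'\to M\to Y,$$

with two further parents $X_2$ and $X_3$ of $Y$. Let $X_2$ read $\{L',L\}$ and let $X_3$ read $\{M',M\}$. If either action is denied its readings, then $Z\in E$ and Theorem 2 applies.

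With both sets of readings, however, $\Theta_{\rm id}$ has interior for all state spaces. By symmetry, assume that $|M|\le|L|$. Set $X_1=X_3=0$ and use only the values 0 and 1 of $X_2$. For each $l'$, solve (14) with $p=P(\cdot|l')$, which is possible on an open set of models. The chance of $Y=1$ given $(l',m)$ is then $1/2$ in every compatible model, so the plan is identified. We leave open the exact criterion for planners who forget.

## 6 Conclusion

A plan fitted to the observed distribution can cancel mechanisms that the data do not identify. For finite models with a binary outcome and a planner who remembers past observations, an identified plan exists on an open set of models for all state spaces exactly when $Q[E]$ is identifiable. In that case Eqs. (3) and (4) supply the plan. Otherwise, for large state spaces, no plan is identified in almost every model.
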